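\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Quantum Learning of DNF under Correlated Distributions via Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum examples make DNF formulas learnable in polynomial time when the input bits are independent, while the best known learners from classical examples take quasi-polynomial time. We show that this advantage extends to strongly correlated data, provided that the learner can compress the unlabelled inputs. Specifically, we learn DNF in polynomial time under every distribution for which an accurate next-bit or masked-bit predictor is available, with outputs bounded away from $0$ and $1$. No mixing or decay of correlations is assumed. This covers bounded Bayesian networks on arbitrary graphs and unknown bounded-degree Ising models at any fixed temperature. A source code that wastes $r$ bits costs a factor $2^{O(r)}$. We also prove two unconditional converses in the quantum statistical query model, in which our learner operates. The exponential dependence on $r$ is necessary, and smoothness of the distribution cannot replace the code: under an unknown distribution that gives neighbouring strings comparable probabilities, decision trees of logarithmic depth have complexity $n^{\Omega(\log n)}$, the same as classical exhaustive search.
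\end{abstract}

\section*{Introduction}

In Valiant's \emph{probably approximately correct} (PAC) model, a learner must predict an unknown Boolean function from labelled random examples~\cite{valiant}. The oldest test case for the model is the class of DNF formulas, that is, disjunctions of conjunctions of literals. Even under the uniform distribution on $n$ bits, the best known algorithms for polynomial-size DNF take time $n^{O(\log n)}$~\cite{verbeurgt}, and no statistical query algorithm does better~\cite{bfjkmr}.

Quantum data changes this picture. Bshouty and Jackson combined Fourier sampling with Jackson's Harmonic Sieve~\cite{jackson} to learn DNF in polynomial time from uniform superpositions of labelled examples~\cite{bj}. Under worst-case distributions, in contrast, quantum and classical sample complexities agree up to a constant~\cite{adw}. Angrisani, Coyle and Kashefi~\cite{ack} asked whether large advantages survive for the distributions met in practice, and proposed data compression as a tool for finding out. They showed that quantum examples help little with arbitrary functions under Zipf's law. They also bounded the number of qubits needed for linear functions, working with \emph{smooth} distributions, in which flipping one bit changes the probability by at most a constant factor.

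Positive results beyond the uniform distribution are scarce. DNF and linear functions have been learned from quantum examples under product distributions~\cite{krs,caro}, and periodic neurons under Gaussian and related distributions~\cite{lgm}. Correlated inputs are an obstacle even for learners that may query the target function. Awasthi, Feldman and Kanade use local queries to learn decision trees of logarithmic depth under all smooth distributions, but their DNF result is for the uniform one~\cite{afk}. Heidari and Khardon use queries to learn DNF under tree-structured Bayesian networks with weak dependence. They also show that, without these restrictions, a single literal can have exponential spectral norm in the Fourier basis of the network~\cite{hk}. From classical examples, quasi-polynomial algorithms are known for several high-temperature graphical models~\cite{cgmv,fyyz}. To our knowledge, no polynomial-time DNF learner from quantum examples was known for general bounded Bayesian networks or Ising models.

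\subsection{Our contribution}

In Ref.~\cite{ack}, compression serves to prove lower bounds. Here it is also the algorithm: we encode each quantum example coherently with a source code, and Fourier sample the codeword.

First, we learn DNF in polynomial time under every distribution for which the learner has an accurate predictor of the input bits, with outputs bounded away from $0$ and $1$ (Theorem~\ref{thm:main}). The predictor carries no label information, and for Ising models it can itself be learned at any fixed temperature (Corollary~\ref{cor:natural}). We avoid the obstacle of Ref.~\cite{hk} because we never expand a term of the formula in a Fourier basis. We only use a short conjunction of code bits that \emph{implies} the term.

Second, we quantify the price of imperfect compression. A code that wastes $r$ bits multiplies the running time by $2^{O(r)}$. For quantum statistical queries, $2^{\Omega(r)}$ is necessary until exhaustive search takes over (Theorem~\ref{thm:redundancy}).

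Finally, we show that smoothness cannot replace the code. Under unknown smooth distributions, learning decision trees of depth $O(\log n)$ by quantum statistical queries has complexity $n^{\Omega(\log n)}$ (Theorem~\ref{thm:smooth}). The same task takes polynomial time with classical local queries~\cite{afk}. Both lower bounds concern statistical queries, a model that contains our algorithm and that of Ref.~\cite{bj} (see Ref.~\cite{agy}). We do not prove them for arbitrary quantum algorithms.

Several ingredients are borrowed. Our encoders are variants of reversible arithmetic coding~\cite{cm} and bits-back coding~\cite{hvc}. Samplers are used to transfer Fourier analysis to graphical models in Refs.~\cite{cgmv,fyyz}, and random seeds that determine a spin regardless of its neighbours are a standard tool for Glauber dynamics~\cite{ls}. The boosting loop follows Refs.~\cite{jackson,madaboost}, and the variance method for statistical queries follows Refs.~\cite{bfjkmr,ahs}.

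\section{Preliminaries}

\noindent\textbf{Quantum PAC learning.} For a distribution $D$ on $\{0,1\}^n$, write $\ket D=\sum_x\sqrt{D(x)}\ket x$. A \emph{quantum example} of $f:\{0,1\}^n\to\{0,1\}$ is the state
\[
\ket\psi=\sum_x\sqrt{D(x)}\,\ket{x}\ket{f(x)} .
\]
The error of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$. Logarithms are binary, $d_H$ is the Hamming distance, $X$ and $Z$ are Pauli matrices, and $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$. We ignore errors of gate synthesis and of sampling from finite intervals, which can be made exponentially small.

A \emph{quantum statistical query} (QSQ) with tolerance $\tau$ specifies a Hermitian $M$ with $\|M\|\le1$, and returns $\bra\psi M\ket\psi$ up to an adversarial error $\tau$~\cite{agy}. If $M$ is the mean of an efficient measurement with values in $[-1,1]$, then $O(\tau^{-2}\log(1/\delta))$ examples answer the query with probability $1-\delta$. The \emph{cost} of a QSQ learner is its number of queries divided by $\tau^2$. Our lower bounds allow arbitrary $M$.

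\smallskip
\noindent\textbf{Smooth distributions.} A positive function $v$ on the Boolean cube is \emph{$L$-regular} if $v(x)\le L\,v(x')$ whenever $d_H(x,x')=1$. Sums and tensor products of $L$-regular functions are $L$-regular. A distribution is \emph{$\eta$-smooth} if it is $\eta$-regular as a function~\cite{afk,ack}, and \emph{smooth} if this holds for a constant $\eta$.

\smallskip
\noindent\textbf{Source coding with predictors.} Let $\alpha\le1/2$ be a power of two. An \emph{$\alpha$-bounded predictor} is a classical circuit of size $\poly(n)$ that maps an index $i$ and a context to a distribution $q_i(\cdot\mid\text{context})$ on $\{0,1\}$. Its values are multiples of $2^{-b}$ in $[\alpha,1-\alpha]$, where $\log(1/\alpha)\le b\le\poly(n)$. We consider two kinds of context.

A \emph{next-bit} predictor reads $x_{<i}$. It defines the distribution $Q(x)=\prod_iq_i(x_i\mid x_{<i})$, and hence a code of length about $\log(1/Q(x))$. It has \emph{redundancy $r$ at level $\epsilon$} if
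\[
\Pr_{x\sim D}\bigl[D(x)>2^rQ(x)\bigr]\le\epsilon .
\]
In words, the code rarely exceeds the ideal length $\log(1/D(x))$ by more than $r$ bits.

A \emph{masked-bit} predictor reads all the other bits $x_{-i}$. Its \emph{error} is
\[
\Delta=\max_i\ \E_{x\sim D}\bigl|q_i(1\mid x_{-i})-D(x_i=1\mid x_{-i})\bigr| .
\]
This is the natural notion for Gibbs distributions, whose next-bit probabilities can be intractable.

\section*{Results}

We treat both kinds of predictor together. In the next-bit case, let $Q$ be as above and put $\kappa=0$. In the masked-bit case, put $Q=D$ and $\kappa=2n\sqrt{2\Delta}$. We say that a string in $\{0,1\}^b$ \emph{forces} the bit $c$ if its first $\log(1/\alpha)$ bits all equal $c$.

\begin{lemma}[Coherent source code]\label{lem:code}
An $\alpha$-bounded predictor yields an efficient randomized encoder $x\mapsto(z,U)$, with $U=(U_1,\dots,U_n)\in(\{0,1\}^b)^n$ and with $z$ empty in the next-bit case, such that the following hold.
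\begin{enumerate}
\item The input $x$ is a function of $(z,U)$, and the isometry $V\ket x=\sum_{z,U}\sqrt{\Pr[z,U\mid x]}\,\ket{z,U}$ has a polynomial-size circuit.
\item The string $U_i$ never forces $1-x_i$. For every $x$ and $J\subseteq[n]$, with probability at least $\alpha^{|J|}$ each $U_i$ with $i\in J$ forces $x_i$.
\item There is a unit vector $\ket\zeta$ with $\bigl\|V\ket Q-\ket\zeta\ket+^{\otimes nb}\bigr\|\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Process $i=n,\dots,1$. The context at step $i$ is $x_{<i}$ in the next-bit case and $(x_{<i},z_{>i})$ in the masked-bit case. Write $q$ for the prediction in that context. Let $I_0$ consist of the first $2^bq(0)$ strings of $\{0,1\}^b$ in lexicographic order, and let $I_1$ be the rest. Draw $U_i$ uniformly from $I_{x_i}$. In the masked-bit case, also draw $z_i\sim q$ independently.

The context and $U_i$ determine $x_i$, so $x$ can be decoded in the order $i=1,\dots,n$. To perform step $i$ coherently, compute $q$ and prepare the uniform superposition over $I_{x_i}$. Then erase $x_i$ by adding to it the indicator of $U_i\in I_1$. In the masked-bit case, rotate the erased qubit to $\sum_c\sqrt{q(c)}\ket c$. Finally, uncompute $q$. Calling this isometry $V_i$, we have $V=V_1\cdots V_n$, which proves the first claim.

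Since $q(c)\ge\alpha$, all $\alpha2^b$ strings that force $c$ lie in $I_c$. Given $x$ and $z$, the $U_i$ are independent and uniform on their intervals. This proves the second claim.

In the next-bit case, every $U$ has probability $Q(x)\prod_i(2^bq_i(x_i\mid x_{<i}))^{-1}=2^{-nb}$ when $x\sim Q$, so $V\ket Q=\ket+^{\otimes nb}$. In the masked-bit case, let $D_i(x)=D(x_{-i})\,q_i(x_i\mid x_{-i})$. Fixing the context shows that $V_i\ket{D_i}=\ket{D_i}\ket+^{\otimes b}$. The inequality $(\sqrt p-\sqrt{p'})^2\le|p-p'|$ gives $\|\ket D-\ket{D_i}\|^2\le2\Delta$. Therefore
\[
\bigl\|V_i\ket D-\ket D\ket+^{\otimes b}\bigr\|\le2\sqrt{2\Delta}.
\]
Summing over the $n$ steps proves the third claim with $\ket\zeta=\ket D$.
\end{proof}

Our hypotheses will be built from the \emph{features}
\[
\phi_S(x)=\E[\chi_S(U)\mid x]\in[-1,1],\qquad S\subseteq[nb].
\]
For a function $g$ of the input and its label, define
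\[
\avg g=\sum_x\sqrt{D(x)Q(x)}\;g(x,f(x)).
\]
Note that $\avg1\le1$. The features need not be orthogonal, but a quantum example still reveals those that correlate with $g$.

\begin{lemma}[Fourier sampling the codeword]\label{lem:sample}
Let $g$ be efficiently computable, with $|g|\le1$. There is an efficient measurement of $\ket\psi$ that outputs each $S$ satisfying $|\avg{g\phi_S}|\ge\kappa$ with probability at least $\frac12(|\avg{g\phi_S}|-\kappa)^2$. Moreover, for $t\le1$, two efficient QSQs with tolerance $t^2/8$ determine $\avg g$ to within $t$.
\end{lemma}

\begin{proof}
Rotate an ancilla so that $\ket0$ has amplitude $g(x,f(x))$. Project it onto $\ket0$ and project the label onto $\ket+$, declaring failure otherwise. This leaves the subnormalized vector
\[
\ket G=2^{-1/2}\sum_x\sqrt{D(x)}\,g(x,f(x))\ket x .
\]
Apply $V$ and measure $U$ in the Hadamard basis. With $Z_S=\prod_{j\in S}Z_j$ acting on $U$, the outcome $S$ has probability at least $|\bra\zeta\bra+^{\otimes nb}Z_SV\ket G|^2$. The vectors $V\ket x$ have disjoint supports, so $V^\dagger Z_SV$ is diagonal with entries $\phi_S(x)$. Hence $\bra QV^\dagger Z_SV\ket G=2^{-1/2}\avg{g\phi_S}$. The first claim follows from Lemma~\ref{lem:code} and $\|\ket G\|\le2^{-1/2}$.

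If $Q=D$, then $\avg g$ is a classical expectation. In the next-bit case, the outcome $S=\emptyset$ has probability exactly $\avg g^2/2$. Apply this to the positive and negative parts of $g$, and take square roots.
\end{proof}

\subsection{Learning DNF formulas with quantum data and a source code}

We first show that every DNF formula is close to a threshold of features with a large margin. Write $f_\pm=2f-1$.

\begin{lemma}[Margin]\label{lem:margin}
Let $f$ be a DNF with $s$ terms. Let $E$ be the set of inputs that satisfy a term with more than $w$ literals. Then $Q(E)\le s(1-\alpha)^w+\kappa$. Moreover, there is $F^*=\sum_Sa_S\phi_S$ with $\sum_S|a_S|\le1+2s\alpha^{-w}$ such that $f_\pm F^*\ge1$ outside $E$, and $f_\pm F^*\ge-1$ on $E$.
\end{lemma}

\begin{proof}
If $x$ satisfies a term $t$, then no $U_i$ forces a value that contradicts $t$. For uniform $U$, this has probability $(1-\alpha)^{|t|}$. When $x\sim Q$, the string $U$ is within total variation distance $\kappa$ of uniform by Lemma~\ref{lem:code}. A union bound gives the first claim.

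Let $B_t(U)$ indicate that, for each variable $i$ of $t$, the string $U_i$ forces the value required by $t$. This is a conjunction of bits of $U$, so its Fourier coefficients have absolute sum $1$. By Lemma~\ref{lem:code}, $\E[B_t\mid x]$ vanishes when $t(x)=0$, and is at least $\alpha^{|t|}$ when $t(x)=1$. Define
\[
F^*(x)=-1+2\alpha^{-w}\sum_{t:\,|t|\le w}\E[B_t\mid x].
\]
Expanding each $B_t$ and using $\phi_\emptyset=1$ gives the bound on the coefficients. The function $F^*$ equals $-1$ where $f=0$, is at least $1$ where a short term holds, and is at least $-1$ everywhere.
\end{proof}

We can now prove our main positive result.

\begin{theorem}\label{thm:main}
For each $\alpha$ there is a constant $c=O(\alpha^{-1}\log(1/\alpha))$ with the following property. Let $f$ be a DNF with at most $s$ terms, let $D$ be any distribution on $\{0,1\}^n$, and let $\epsilon,\delta\in(0,1/2]$. Suppose that the learner is given an $\alpha$-bounded predictor that is either
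\begin{enumerate}
\item a next-bit predictor with redundancy $r\ge0$ at level $\epsilon/2$, or
\item a masked-bit predictor with error $\Delta\le n^{-2}(\epsilon/s)^c$, in which case we put $r=0$.
\end{enumerate}
Then, from quantum examples, it can find with probability $1-\delta$ a classical circuit of error at most $\epsilon$, in time
\[
\poly\bigl(n,\log(1/\delta)\bigr)\cdot(2^rs/\epsilon)^c .
\]
The data are accessed only through efficient QSQs with tolerance at least $(2^rs/\epsilon)^{-c}$.
\end{theorem}

\begin{proof}
Set
\[
\epsilon'=\frac{\epsilon}{2^{1+r/2}},\qquad
w=\Bigl\lceil\frac1\alpha\ln\frac{128s}{\epsilon'^2}\Bigr\rceil,\qquad
\beta=\frac{\epsilon'}{4(1+2s\alpha^{-w})}.
\]
Then $1/\beta\le(2^rs/\epsilon)^{O(\alpha^{-1}\log(1/\alpha))}$. For $c$ large enough, we have $\kappa\le\min\{\beta/2,\epsilon'^2/128\}$. By Cauchy--Schwarz and Lemma~\ref{lem:margin},
\begin{equation}\label{eq:long}
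\avg{\mathbf 1_E}\le\sqrt{Q(E)}\le\epsilon'/8 .
\end{equation}

Draw $O(\beta^{-2}(nb+\log(1/\delta)))$ random tapes for the encoder, and let $\tilde\phi_S(x)$ be the average of $\chi_S(U)$ over these tapes. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ we have $|\tilde\phi_S(x)-\phi_S(x)|\le\beta/8$ for all $x$ and $S$. Fix such tapes.

Let $\mu(v)=\min\{1,\max\{0,1-v\}\}$. Start with $F=0$ and repeat the following steps, with $g=f_\pm\,\mu(f_\pm F)$.
\begin{enumerate}
\item Estimate $\avg{\mu(f_\pm F)}$ to within $\epsilon'/4$. If the estimate is at most $3\epsilon'/4$, output $h=\mathbf 1[F>0]$.
\item List all outcomes $S$ that have probability at least $\beta^2/8$ in the measurement of Lemma~\ref{lem:sample}.
\item Estimate $\avg{g\tilde\phi_S}$ to within $\beta/8$ for each listed $S$. Choose the estimate of largest absolute value, and add $\pm(\beta/2)\tilde\phi_S$ to $F$, with the sign of that estimate.
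\end{enumerate}
The second step is a prefix search, as in Refs.~\cite{km,agy}. Estimate the probabilities of prefixes of the outcome with tolerance $\beta^2/32$, and extend those whose estimate is at least $3\beta^2/32$. Every required prefix survives, and at most $16/\beta^2$ prefixes of each length do.

Suppose that the first step does not stop. Then $\avg{\mu(f_\pm F)}\ge\epsilon'/2$, so Lemma~\ref{lem:margin} and \eqref{eq:long} give
\[
\avg{gF^*}\ge\avg{\mu(f_\pm F)}-2\avg{\mathbf 1_E}\ge\epsilon'/4 .
\]
Hence $|\avg{g\phi_S}|\ge\beta$ for some $S$. This $S$ is listed, by Lemma~\ref{lem:sample}, and its estimate has absolute value at least $3\beta/4$. The chosen feature and sign therefore satisfy $\pm\avg{g\tilde\phi_S}\ge\beta/2$.

Let $\Phi(v)=\int_v^\infty\mu$. Since $\mu$ is $1$-Lipschitz, $\Phi(v+t)\le\Phi(v)-t\mu(v)+t^2/2$. Each update thus lowers $\avg{\Phi(f_\pm F)}$ by at least $\beta^2/4-\beta^2/8$. This potential is nonnegative and initially at most $1/2$, so there are at most $4/\beta^2$ updates.

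At termination, $\avg{\mathbf 1_{h\ne f}}\le\avg{\mu(f_\pm F)}\le\epsilon'$. Wherever $D\le2^rQ$, we have $D\le2^{r/2}\sqrt{DQ}$. The error of $h$ is therefore at most $\epsilon/2+2^{r/2}\epsilon'=\epsilon$. The algorithm makes $\poly(n,1/\beta)$ efficient queries, each with tolerance $\Omega(\beta^2)$. Answering them from examples, with total failure probability $\delta/2$, gives the stated time.
\end{proof}

\subsection{Learning under graphical models and Zipf's law}

The predictors required by Theorem~\ref{thm:main} are available for many standard models of data.

\begin{corollary}\label{cor:natural}
DNF formulas with $s$ terms are learnable from quantum examples in time $\poly(n,s,1/\epsilon,\log(1/\delta))$ under each of the following distributions.
\begin{enumerate}
\item Any known source whose next-bit probabilities are efficiently computable and bounded away from $0$ and $1$ by a constant.
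\item Any known smooth distribution whose probabilities are efficiently computable up to normalization.
\item Any unknown smooth Gibbs distribution $D(x)\propto e^{P(x)}$, where $P$ is a polynomial of constant degree.
\item The law $D(x)\propto\mathrm{rank}(x)^{-p}$, either for a constant $0<p<1$ and an arbitrary unknown ranking, or for $p=1$ and the ranking by binary value.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, rounding the probabilities to $O(\log n)$ bits gives redundancy $1$. In the second case, the masked-bit probabilities do not depend on the normalization, and they lie in $[\frac1{1+\eta},\frac\eta{1+\eta}]$.

In the third case, the log-odds of $x_i$ given $x_{-i}$ form a polynomial of constant degree, bounded by $\ln\eta$. Its Fourier coefficients therefore have absolute sum $\poly(n)$. We use the following result of Klivans and Meka~\cite{kmeka}. Suppose that the conditional mean of a bit is the logistic function of a linear form in $m$ variables with values $\pm1$, with coefficients of absolute sum at most $\Lambda$. Then this mean can be learned to mean squared error $\Delta^2$, with probability $1-\delta$, in time $\poly(m,\Lambda,1/\Delta,\log(1/\delta))$. Apply this to measured examples, with the monomials as variables. Clipping and rounding the result gives the masked-bit predictor.

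In the fourth case, use the uniform predictor. For $p<1$, the normalizing constant is at least $2^{n(1-p)}$. Thus $D(x)>2^{r-n}$ implies $\mathrm{rank}(x)<2^{n-r/p}$, and these ranks have total mass at most $2^{-r(1-p)/p}/(1-p)$. So $r=O(\log(1/\epsilon))$ suffices. For $p=1$, first measure the position of the leading one. Each of the $n+1$ outcomes has probability $\Omega(1/n)$, and leaves a quantum example on a subcube where probabilities differ by at most a factor $2$. Learn on each subcube with $r=1$.
\end{proof}

The first case consists of the efficiently computable Santha--Vazirani sources~\cite{sv}. It includes Bayesian networks on arbitrary graphs and hidden Markov models, when their conditional or emission probabilities are bounded. The third case includes every Ising model with $\max_i(|h_i|+\sum_j|J_{ij}|)=O(1)$, however slowly it mixes. The learner never has to generate a sample from the model.

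The classical barrier persists within these families. For example, take the stationary Markov chain in which each bit repeats its predecessor with probability $2/3$. Consider parities of $\lfloor\log n\rfloor$ bits, chosen among positions spaced $\lceil\log^2n\rceil$ apart. There are $n^{\Omega(\log n)}$ of them, each is a DNF with at most $n$ terms, and their pairwise correlations are at most $3^{-\log^2n}$. By Ref.~\cite{bfjkmr}, $m$ concepts with pairwise correlations at most $m^{-3}$ force classical statistical query cost $m^{\Omega(1)}$. Here this cost is $n^{\Omega(\log n)}$, even though the chain is known.

\subsection{Learning with quantum data and no source code}

We now show that the hypothesis on the predictor cannot be dropped. We begin with its redundancy. The auxiliary lemmata used in this subsection are proved in the Appendix.

\begin{theorem}\label{thm:redundancy}
Let $r$ be an integer with $\log n\le r\le\log^2n$. Suppose that a QSQ algorithm learns DNF with $n$ terms, to error $1/4$ with probability $2/3$, under every distribution satisfying $D(x)\le2^{r-n}$ for all $x$. Then its cost is $2^{\Omega(r)}$.
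\end{theorem}

\begin{proof}
Let $N=n-r$, and let $f$ be the parity of a random set $S$ of $\lfloor\log n\rfloor$ bits of $x\in\{0,1\}^N$. Give each $x$ an independent uniform tag $u_x\in\{0,1\}^r$, and let $D$ be uniform on the pairs $(u_x,x)$. Put $\rho_S=2^{-N}\sum_x\ket{x,f(x)}\bra{x,f(x)}$.

By Lemma~\ref{lem:tags}, applied with $G=1$, the value of any query $M$ is within mean square $O(2^{-r})$ of $\tr M(2^{-r}I\otimes\rho_S)$. This trace differs from the value of $M$ on the maximally mixed state by the $S$-th Fourier coefficient of a fixed function bounded by $1$. By Parseval's identity, that coefficient has mean square at most $\binom N{\lfloor\log n\rfloor}^{-1}=2^{-\Omega(\log^2n)}$. Lemma~\ref{lem:variance} completes the proof.
\end{proof}

The distributions above are far from smooth. Under a smooth distribution, neighbouring inputs always interfere. Indeed, the observable that flips both $x_i$ and the label has expectation
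\[
\sum_x\sqrt{D(x)D(x\oplus e_i)}\;\mathbf 1[f(x)\ne f(x\oplus e_i)] .
\]
This exposes the relevant variables of any function of $O(\log n)$ bits, with no knowledge of $D$. One might therefore expect that smoothness alone is enough. The following theorem shows that it is not.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $\eta$ with the following property. Suppose that a QSQ algorithm learns decision trees of depth $4\log n$, to error $1/4$ with probability $2/3$, under every unknown $\eta$-smooth distribution on $\{0,1\}^n$. Then its cost is $n^{\Omega(\log n)}$. In particular, the same holds for DNF with $n^4$ terms.
\end{theorem}

The hard tree reads $k=\Theta(\log n)$ \emph{address} bits in secret positions, and then at most one of the remaining \emph{data} bits. We tune the distribution so that every small group of address qubits looks exactly like a group of data qubits. We do this first for a mixture of quantum examples, and then turn the mixture into a single example.

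Let $k$ be a sufficiently large multiple of $100$, and set
\begin{gather*}
\ell=k/100,\qquad N=2^{k/4-1},\qquad\gamma=40^{-200},\qquad\theta=\gamma^{3\ell/2},\\
\xi=\frac{2\gamma}{1+\gamma^2},\qquad\lambda=\frac45\xi,\qquad\sigma=\frac{I+\lambda X}2 .
\end{gather*}
For a Boolean function $t$, let $W_t\ket x=\ket{x,t(x)}$. Define a reference state on $N$ input qubits and one label qubit by
\[
\rho_*=\frac1{2+2N\theta}\Bigl(\sigma^{\otimes N}\otimes I+\theta\sum_{i\in[N]}\sum_{c\in\{0,1\}}W_{x_i\oplus c}\,\sigma^{\otimes N}\,W_{x_i\oplus c}^\dagger\Bigr).
\]
This state is invariant under permutations of the input qubits. In the computational basis, its label is uniform and independent of its input. Write $x=(y,z)$, with address $y\in\{0,1\}^k$ and data $z\in\{0,1\}^{N-k}$, and put $\sigma'=\sigma^{\otimes(N-k)}$.

\begin{lemma}[Disguising the address]\label{lem:disguise}
There exist a decision tree $f$ that reads $y$ and then at most one bit of $z$, and a matrix $K$ indexed by $\{0,1\}^k$, with the following properties.
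\begin{enumerate}
\item The matrix $K$ is a sum of at most $4^{k+1}$ matrices $vv^{\mathsf T}$, where each $v$ is $(3/\gamma)$-regular.
\item The operator $\rho=W_f(K\otimes\sigma')W_f^\dagger/(2+2N\theta)$ is a state. It has the same reduced state as $\rho_*$ on the label, all data qubits and any set of at most $\ell$ address qubits.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The tree.} Choose linear codes $C\subset C'\subset\mathbb F_2^k$ of dimensions $k/4$ and $k/2$, such that $C'$ has distance greater than $10\ell$ and $C^\perp$ has distance greater than $\ell$. A random nested pair fails with probability at most $2^{k(H(0.1)-1/2)}+2^{k(H(0.01)-1/4)}<1$, where $H$ is the binary entropy.

There are $2N$ cosets of $C$ in $C'$. Select distinct cosets $C_0$, $C_1$, $C_\times$, and $C_{a,c}$ for $a\in[N-k]$ and $c\in\{0,1\}$. Let $C_\dd=\bigcup_{a,c}C_{a,c}$. Define
\[
f(y,z)=\begin{cases}
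1&\text{if }d_H(y,C_1)\le4\ell\text{ or }y\in C_\times,\\
z_a\oplus c&\text{if }d_H(y,C_{a,c})\le4\ell,\\
0&\text{otherwise.}
\end{cases}
\]
Call the function $t(y)=f(y,\cdot)$ the \emph{type} of $y$. It is $0$, $1$, or a \emph{data type} $z_a\oplus c$. The balls of radius $5\ell$ around the words of $C'$ are disjoint. Hence, if two addresses at distance at most $\ell$ have different types, one of them has type $0$.

\smallskip
\emph{The matrix.} Let $h(0)=1$ and $h(i)=i\xi^i$ for $i\ge1$. Define
\[
u_j(y)=\gamma^{\min\{d_H(y,C_j),3\ell\}}\quad(j\in\{0,1,\dd\}),\qquad
u_\times(y)=h\bigl(\min\{d_H(y,C_\times),3\ell\}\bigr).
\]
All four functions are at most $1$ and are $(1/\gamma)$-regular, since $h(i+1)/h(i)\in[\xi,2\xi]\subset[\gamma,1]$. Give them the weights
\[
c_0=c_1=\frac1{|C|(1+\gamma^2)^k},\qquad c_\dd=\theta c_0,\qquad c_\times=\frac\theta{|C|}.
\]
Identify $B\subseteq[k]$ with its indicator vector, and set
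\[
K(y,y\oplus B)=(4/5)^{|B|}\sum_{j\in\{0,1,\dd,\times\}}c_j\,m_j(B)\,u_j(y)\,u_j(y\oplus B).
\]
The multipliers $m_j(B)$ will be chosen within $9^{-k}$ of $1$. The first property then follows from Lemma~\ref{lem:dephasing}, by multiplying each of its $3$-regular vectors pointwise by $u_j$. For $|B|>\ell$, take $m_j(B)=1$.

\smallskip
\emph{The reduced states.} Fix $B$ with $|B|\le\ell$. For types $t,t'$, let
\[
S_j^{t,t'}=c_j\sum_{y:\ t(y)=t,\ t(y\oplus B)=t'}u_j(y)\,u_j(y\oplus B).
\]
This is symmetric in $t$ and $t'$. The balls of radius $5\ell$ around the words of $C_\dd$ all carry the same profile of $u_j$. Thus $S_j^{t,t}$ and $S_j^{t,0}$ are the same for all data types $t$. For any such $t$, put
\begin{align*}
A_{0j}&=S_j^{0,0}+2(N-k)S_j^{t,0},& A_{1j}&=S_j^{1,1},\\
A_{\times j}&=S_j^{1,0}+(N-k)S_j^{t,0},& A_{\dd j}&=S_j^{t,t}.
\end{align*}

Trace out the address qubits outside a set $J$ with $|J|\le\ell$. Consider the block indexed by two strings in $\{0,1\}^J$ that differ on $B\subseteq J$. Both $K$ and the types are invariant under translation by $C$. Moreover, $C$ projects onto $\{0,1\}^J$, by the distance of $C^\perp$. Up to the factor $2^{-|J|}/(2+2N\theta)$, the block of $\rho$ is therefore
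\[
\sum_yK(y,y\oplus B)\,W_{t(y)}\,\sigma'\,W_{t(y\oplus B)}^\dagger .
\]
Note that $W_{z_a}+W_{z_a\oplus1}=I\otimes(\ket0+\ket1)$. Writing $\Sigma=\sum_{a,c}W_{z_a\oplus c}\,\sigma'\,W_{z_a\oplus c}^\dagger$, this block becomes
\[
(4/5)^{|B|}\sum_jm_j(B)\Bigl[\sigma'\otimes\bigl(A_{0j}\ket0\bra0+A_{1j}\ket1\bra1+A_{\times j}X\bigr)+A_{\dd j}\Sigma\Bigr].
\]
In $\rho_*$, the two terms belonging to an address qubit $i$ contribute $X$ on the label if $i\in B$, and $I$ otherwise. Up to the same factor, the block of $\rho_*$ is
\[
\lambda^{|B|}\Bigl[\sigma'\otimes\bigl((1+\theta(k-|B|))I+\theta|B|X\bigr)+\theta\Sigma\Bigr].
\]
The two blocks agree provided that
\begin{equation}\label{eq:system}
\sum_jA_{ij}\,m_j(B)=Y_i\qquad\text{for }i\in\{0,1,\dd,\times\},
\end{equation}
where
\[
Y_0=Y_1=\xi^{|B|}\bigl(1+\theta(k-|B|)\bigr),\qquad Y_\dd=\theta\xi^{|B|},\qquad Y_\times=\theta|B|\xi^{|B|}.
\]

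\smallskip
\emph{Solving the system.} We show that \eqref{eq:system} is nearly diagonal. Put $e=2^k\gamma^{3\ell}$. For every word $w$,
\[
\sum_y\gamma^{d_H(y,w)+d_H(y\oplus B,w)}=(1+\gamma^2)^k\xi^{|B|}.
\]
Let $j\in\{0,1,\dd\}$. If $y$ and $y\oplus B$ both lie within $3\ell$ of some $w\in C_j$, then both have the type of $w$, and $u_j(y)u_j(y\oplus B)$ is the corresponding term of this sum. Every other term of the sum is at most $\gamma^{3\ell}$, and so is every other product $u_j(y)u_j(y\oplus B)$. Since $c_j|C|\le1$, we obtain, up to an error $e$,
\[
S_0^{0,0}\approx\xi^{|B|},\qquad S_1^{1,1}\approx\xi^{|B|},\qquad S_\dd^{t,t}\approx\theta\xi^{|B|}\quad\text{for data types }t,
\]
while all other sums with these values of $j$ are at most $e$.

Now let $j=\times$. The points $y\in C_\times$ contribute exactly $\theta|B|\xi^{|B|}$ to $S_\times^{1,0}$. Every other pair in this sum, and every pair involving a data type, has product $h(3\ell)^2\le\gamma^{3\ell}$. Such pairs contribute at most $e$ to each sum. Finally, $S_\times^{0,0}$ and $S_\times^{1,1}$ are at most $2^k\theta$.

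Since $2N\le2^k$, these estimates give
\[
\bigl|A_{ij}-\mathbf 1[i=j]\,Y_i\bigr|\le
\begin{cases}
4^k\gamma^{3\ell}&\text{if }i\in\{\dd,\times\},\\
4^k\gamma^{3\ell}+2^k\theta&\text{if }i\in\{0,1\}.
\end{cases}
\]
Also $Y_0,Y_1\ge\gamma^\ell$ and $Y_\dd\ge\theta\gamma^\ell$, and $Y_\times\ge\theta\gamma^\ell$ unless $B=\emptyset$. For $B=\emptyset$, the row $\times$ reads $0=0$, and we replace it by $m_\times(\emptyset)=1$. After each row is divided by its right-hand side, the matrix differs from the identity by at most $2\cdot4^k\gamma^{\ell/2}=2\cdot10^{-k}$ in each entry. The system thus has a solution with $|m_j(B)-1|\le16\cdot10^{-k}\le9^{-k}$.

With these multipliers, the reduced states agree. Taking $J=\emptyset$ shows that $\tr\rho=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose the largest admissible $k$ with $11N\le n$. Then $N=\Theta(n)$ and $k+1\le4\log n$. After padding with uniform bits, we may assume that $n=11N$. Take $f$ and $\rho$ from Lemma~\ref{lem:disguise}, and apply a uniformly random permutation $\pi$ to the $N$ input positions. Let $\rho^\pi$ be the resulting state, and let $T$ be the set of address positions.

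\smallskip
\emph{No observable locates the address.} Let $\Theta=\sigma^{\otimes N}\otimes I/2$, and equip operators with the inner product $\tr(\Theta A^\dagger A')$ and its norm $\|\cdot\|_\Theta$. The maps $P_i(A)=I_i\otimes\tr_i(\sigma_iA)$ are commuting orthogonal projections, and they preserve Hermiticity. For a Hermitian $M$ with $\|M\|\le1$, write
\[
M=\sum_{S\subseteq[N]}M_S,\qquad M_S=\prod_{i\in S}(1-P_i)\prod_{i\notin S}P_i\,(M).
\]
The $M_S$ are orthogonal, and $\sum_S\|M_S\|_\Theta^2\le1$. Each $M_S$ acts only on $S$ and the label. Its trace against any operator with a tensor factor $\sigma$ at some $i\in S$ is zero. Three facts follow.
\begin{enumerate}
\item If $|S\cap T|\le\ell$, then $\tr M_S(\rho^\pi-\rho_*)=0$, by Lemma~\ref{lem:disguise}.
\item If $|S|\ge2$, then $\tr M_S\rho_*=0$.
\item If $|S\setminus T|\ge3$, then $\tr M_S\rho^\pi=0$, because each $W_t\sigma'W_{t'}^\dagger$ has a factor $\sigma$ on all but at most two data qubits.
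\end{enumerate}
Hence $\tr M(\rho^\pi-\rho_*)=\tr M^{(T)}\rho^\pi$, where $M^{(T)}$ is the sum of the $M_S$ with $|S\cap T|>\ell$ and $|S\setminus T|\le2$. Such a set $S$ has at most $k+2$ elements. A fixed $S$ is thus included with probability at most $2^{k+2}(k/N)^\ell$, and the same quantity bounds $\E_\pi\|M^{(T)}\|_\Theta^2$.

The matrix $K/(2+2N\theta)$ is positive with trace $1$, so it is at most $I$. Using also $\sigma\ge I/4$, we get
\[
\rho\le\sum_y\ket y\bra y\otimes W_{t(y)}\sigma'W_{t(y)}^\dagger\le I\otimes4\sigma'\otimes I\le8\cdot4^k\,\Theta .
\]
Therefore $(\tr M^{(T)}\rho^\pi)^2\le\tr\bigl((M^{(T)})^2\rho^\pi\bigr)\le8\cdot4^k\|M^{(T)}\|_\Theta^2$. Since $k$ and $\ell$ are both $\Theta(\log N)$,
\begin{equation}\label{eq:hidden}
\E_\pi\bigl(\tr M(\rho^\pi-\rho_*)\bigr)^2\le32\cdot8^k(k/N)^\ell=n^{-\Omega(\log n)}.
\end{equation}

\smallskip
\emph{From a mixture to one distribution.} The state $\sigma$ is the equal mixture of two pure states with amplitudes proportional to $(1,a)$ and $(a,1)$, where $a<1$ solves $2a/(1+a^2)=\lambda$. Here $a\ge\lambda/2\ge\gamma/3$. Hence
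\[
\rho^\pi=\sum_\omega p_\omega\ket{\psi_\omega}\bra{\psi_\omega},
\]
where each $\ket{\psi_\omega}$ is a quantum example of the permuted tree, with $(3/\gamma)$-regular amplitudes. There are at most $4^N$ terms, and $p_\omega\le2^{k-N}$.

For each $\omega$, draw an independent uniform string $w_\omega\in\{0,1\}^{10N}$. Let $\ket{\varphi_\omega}$ be the unit vector with amplitudes proportional to $3^{-d_H(u,w_\omega)}$. Consider
\[
\ket\Psi=\sum_\omega\sqrt{p_\omega}\,\ket{\varphi_\omega}\ket{\psi_\omega}.
\]
Its amplitudes are a sum of $(3/\gamma)$-regular functions of the $11N$ input bits. Its normalization $\ket\psi$ is therefore a quantum example of the permuted tree under an $\eta$-smooth distribution, with $\eta=9/\gamma^2$.

The average tag is $\Omega=\bigl((I+\frac35X)/2\bigr)^{\otimes10N}$, which has norm $(4/5)^{10N}\le8^{-N}$. For each $\pi$, Lemma~\ref{lem:tags} applies with $G=4^N$ and $\vartheta=2^{k-N}$. Combine it with \eqref{eq:hidden}, applied to the observable $\tr_{\mathrm{tag}}((\Omega\otimes I)M)$. For every query $M$, this gives
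\[
\E\bigl(\bra\psi M\ket\psi-\tr M(\Omega\otimes\rho_*)\bigr)^2\le n^{-\Omega(\log n)}.
\]
The theorem follows from Lemma~\ref{lem:variance}.
\end{proof}

The bound is tight up to the constant in the exponent, since a classical learner can test every conjunction of $4\log n$ literals at cost $n^{O(\log n)}$. Together with Theorem~\ref{thm:main}, it settles the QSQ complexity of learning polynomial-size DNF to error $1/4$ under $\eta$-smooth distributions, for every sufficiently large constant $\eta$. That complexity is $n^{O(1)}$ with a masked-bit predictor and $n^{\Theta(\log n)}$ without one. We leave open whether the lower bound holds for every $\eta>1$, and whether it extends to all efficient quantum algorithms under a standard hardness assumption.

\appendix

The lower bounds rely on three auxiliary statements. The first is the usual variance argument for statistical queries~\cite{bfjkmr,ahs}.

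\begin{lemma}[Variance method]\label{lem:variance}
Let $\ket\psi$ be the quantum example of a random pair $(D,f)$. Let $\rho_0$ be a fixed state whose label, in the computational basis, is uniform and independent of its input. Suppose that $\E(\bra\psi M\ket\psi-\tr M\rho_0)^2\le v$ for every Hermitian $M$ with $\|M\|\le1$. Then a QSQ learner that reaches error $1/4$ with probability $2/3$ on every such pair has cost at least $2/(3v)-16$.
\end{lemma}

\begin{proof}
Fix the coins of the learner, and answer each query $M$ by $\tr M\rho_0$. This fixes its queries and its hypothesis. By Markov's inequality, each answer is invalid for $\ket\psi$ with probability at most $v/\tau^2$. The error of the hypothesis is the expectation of a projector whose value on $\rho_0$ is $1/2$. It is thus at most $1/4$ with probability at most $16v$. Against the oracle that gives these answers whenever they are valid, the learner succeeds with probability at most $(\text{cost}+16)v$.
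\end{proof}

The second quantifies the familiar fact that random tags decohere a superposition.

\begin{lemma}[Random tags]\label{lem:tags}
Let $\rho=\sum_\omega p_\omega\ket{\psi_\omega}\bra{\psi_\omega}$ be a finite mixture of pure states, and let $G\ge1$ satisfy $\|\sum_\omega\sqrt{p_\omega}\ket{\psi_\omega}\|^2\le G$. Let the $\ket{\varphi_\omega}$ be i.i.d.\ random unit vectors, with $\Omega=\E\ket{\varphi_\omega}\bra{\varphi_\omega}$. Suppose that $G\|\Omega\|\le\vartheta\le1$ and $\max_\omega p_\omega\le\vartheta$. If $\ket\Psi=\sum_\omega\sqrt{p_\omega}\ket{\varphi_\omega}\ket{\psi_\omega}$ is never zero, then every Hermitian $M$ with $\|M\|\le1$ satisfies
\[
\E\Bigl(\frac{\bra\Psi M\ket\Psi}{\langle\Psi|\Psi\rangle}-\tr M(\Omega\otimes\rho)\Bigr)^2=O(\vartheta).
\]
\end{lemma}

\begin{proof}
Write $\varphi_\omega=\bar\varphi+\nu_\omega$, where $\bar\varphi$ is the mean. Since $\Omega=\ket{\bar\varphi}\bra{\bar\varphi}+\E\ket{\nu_\omega}\bra{\nu_\omega}$, we have
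\[
\|\bar\varphi\|^2\le\vartheta/G,\qquad\E\ket{\nu_\omega}\bra{\nu_\omega}\le\vartheta I,\qquad\E\|\nu_\omega\|^2\le1 .
\]
Let $\Xi=\sum_\omega\sqrt{p_\omega}\,\nu_\omega\otimes\psi_\omega$. Then $\|\Psi-\Xi\|^2\le\vartheta$ and $\E\|\Xi\|^2\le1$. Replacing $\bra\Psi M\ket\Psi$ by $\bra\Xi M\ket\Xi$ therefore costs at most $3\sqrt\vartheta$ in $L^2$ norm.

Expand $\bra\Xi M\ket\Xi=\sum_{\omega,\omega'}\sqrt{p_\omega p_{\omega'}}\,R_{\omega\omega'}$, with $R_{\omega\omega'}=\bra{\nu_\omega,\psi_\omega}M\ket{\nu_{\omega'},\psi_{\omega'}}$. For $\omega\ne\omega'$, conditioning on $\nu_{\omega'}$ gives $\E|R_{\omega\omega'}|^2\le\vartheta$. These terms are centred, and those belonging to different unordered pairs are uncorrelated. The off-diagonal sum thus has second moment at most $2\vartheta$.

Each $R_{\omega\omega}$ is within $3\sqrt\vartheta$ of $\bra{\varphi_\omega,\psi_\omega}M\ket{\varphi_\omega,\psi_\omega}$. The $p_\omega$-weighted sum of these quantities has mean $\tr M(\Omega\otimes\rho)$ and variance at most $\sum_\omega p_\omega^2\le\vartheta$. This proves the bound for $\bra\Psi M\ket\Psi$. Normalizing changes that value by at most $|\langle\Psi|\Psi\rangle-1|$, which is controlled by the case $M=I$.
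\end{proof}

The last shows that mixtures of regular vectors realize every small perturbation of independent dephasing.

\begin{lemma}[Tunable dephasing]\label{lem:dephasing}
Suppose that $|m(B)-1|\le9^{-k}$ for all $B\subseteq[k]$. Then the matrix $\Gamma(y,y\oplus B)=(4/5)^{|B|}m(B)$ is a sum of at most $4^k$ matrices $vv^{\mathsf T}$, where each $v$ is $3$-regular.
\end{lemma}

\begin{proof}
Let
\[
\Gamma_{+1}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\Gamma_{-1}=\begin{pmatrix}1&3/5\\3/5&1\end{pmatrix}
=\frac1{10}\begin{pmatrix}3\\1\end{pmatrix}\begin{pmatrix}3&1\end{pmatrix}
+\frac1{10}\begin{pmatrix}1\\3\end{pmatrix}\begin{pmatrix}1&3\end{pmatrix}.
\]
For $R\in\{\pm1\}^k$, the matrix $\bigotimes_i\Gamma_{R_i}$ is a sum of at most $2^k$ matrices of the required form. Its entry at $(y,y\oplus B)$ is $(4/5)^{|B|}\prod_{i\in B}(1+R_i/4)$. Define
\[
a_S=4^{|S|}\sum_{B\subseteq S}(-1)^{|S\setminus B|}m(B),\qquad
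p(R)=2^{-k}\sum_{S\subseteq[k]}a_S\prod_{i\in S}R_i .
\]
We have $|a_S-\mathbf 1[S=\emptyset]|\le8^{|S|}9^{-k}$. These bounds sum to $1$, so $p(R)\ge0$. By M\"obius inversion,
\[
\sum_Rp(R)\prod_{i\in B}(1+R_i/4)=\sum_{S\subseteq B}4^{-|S|}a_S=m(B).
\]
Hence $\Gamma=\sum_Rp(R)\bigotimes_i\Gamma_{R_i}$.
\end{proof}

\end{document}
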